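# Matching the SVD and the Restricted SVD with One Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated restricted SVD of a matrix triplet $(A,B,G)$ is a best rank-$k$ approximation of $A$ in the norm $\|B^+\cdot G^+\|$, while the truncated SVD is best in the ordinary spectral norm. We ask what rank one matrix needs to come within a factor $1+\varepsilon$ of both. We determine the exact worst case over all triplets in which $B$ or $G$ has condition number at most $\kappa$. It is governed by Zolotarev's rational approximation and grows like $2\pi^{-2}k\log(4\kappa)\log(8/\varepsilon)$. An explicit matrix attains it. For a matrix pair, in contrast, rank $2k$ suffices with no loss.

For diagonal $B$ and $G$, an interpolative decomposition also removes the dependence on $\kappa$, using $O(k\log\kappa)$ additional columns or rows. A CUR decomposition cannot. With $c$ rows and columns of an $n\times n$ matrix, where $8k\le c\le n/4$, its best worst-case factor has order $\sqrt{\kappa n/c}$.

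**Key words.** Restricted SVD, simultaneous low-rank approximation, Zolotarev approximation, CUR decomposition, interpolative decomposition

**MSC codes.** 65F55, 15A23, 15A60, 41A20

## 1. Introduction

The best low-rank description of a data matrix depends on how errors are measured. In the spectral norm $\|\cdot\|$, a best rank-$k$ approximation of $A$ is the truncated singular value decomposition (SVD), with error $\sigma_{k+1}$. When the data carry correlated noise of the form $BFG$, an error $E$ is more naturally measured in the *restricted norm* $\|B^+EG^+\|$. A best approximation is then the truncated restricted SVD (RSVD) of $(A,B,G)$. Its error is the restricted singular value $\rho_{k+1}$.

Gidisu and Hochstenbach [14] use the RSVD to choose the columns $C$ and rows $R$ of a CUR approximation $A\approx CMR$, or of an interpolative decomposition (ID) $A\approx C\widetilde M$. Their construction is guided by the restricted norm, but their error analysis and denoising experiments assess it in the ordinary norm. These aims may conflict. The ordinary error of the truncated RSVD can be almost $\kappa(B)\kappa(G)\sigma_{k+1}$, where $\kappa(\cdot)$ denotes the condition number.

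In this paper we ask what it costs to meet both aims. For a given $\lambda>1$, we seek a matrix $X$ of small rank with
$$
\|A-X\|\le\lambda\,\sigma_{k+1},\qquad \|B^+(A-X)G^+\|\le\lambda\,\rho_{k+1}. \tag{1.1}
$$
We prove that the smallest rank sufficient for all triplets with $\min(\kappa(B),\kappa(G))\le\kappa$ is exactly
$$
N(k,\kappa,\lambda)=2k\left\lceil\frac{\Lambda(\kappa)}{2\Lambda(\lambda)}\right\rceil,\qquad 
\Lambda(t)=\frac\pi2\,\frac{K(\sqrt{1-t^{-2}})}{K(1/t)}. \tag{1.2}
$$
Here $K(\cdot)$ is the complete elliptic integral of the first kind, as a function of the modulus. The growth with $\kappa$ is peculiar to triplets. In the setting of the generalized SVD and generalized CUR decomposition [13], where $B$ or $G$ is the identity, rank $2k$ gives $\lambda=1$.

Approximation in one weighted norm is well understood [10, 12, 16]. For two norms, the closest work known to us is by Ali and Nouy [2], who combine the SVDs in the two tensor product spaces whose intersection is the Sobolev space $H^1$. Their bound [2, Thm. 2.6] keeps the rank $k$ and assumes extra smoothness. Its factors grow with $k$ and with ratios of Sobolev norms of the singular functions. Logarithmic upper bounds on ranks also arise from separable approximations of Sobolev scalings [5], and from Zolotarev numbers for matrices with displacement structure [7]. We know of no earlier lower bound or exact constant for (1.1).

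Our proofs use three known ideas. The first is Zolotarev's approximation of $x^{-1/2}$ [1]. The second is that a low-rank change of a matrix changes a rational function of it by a low-rank matrix [6, 8]. The third is the interpolation of quadratic norms by operator monotone functions [11].

**Outline.** Section 2 recalls the RSVD and Zolotarev's function. Section 3 constructs the approximation, proves (1.2), and treats ID and CUR approximations. Section 4 gives examples, and Section 5 concludes.

## 2. Restricted SVD and Zolotarev's function

Throughout, $A\in\mathbb R^{m\times n}$ is nonzero and $1\le k<\min(m,n)$. All triplets are *regular*: $B\in\mathbb R^{m\times\ell}$ has full row rank and $G\in\mathbb R^{d\times n}$ has full column rank. We write $\kappa(B)=\|B\|\,\|B^+\|$ and use $\preceq$ for the semidefinite order.

The RSVD [10, 16] has the form
$$
A=ZD_AW^T,\qquad B=ZD_BU^T,\qquad G=VD_GW^T,
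$$
with $Z,W$ nonsingular, $U,V$ orthogonal, and quasi-diagonal middle factors. It gives $B^+AG^+=U(D_B^+D_AD_G^+)V^T$. The restricted singular values $\rho_1\ge\rho_2\ge\cdots$ are therefore the singular values of $B^+AG^+$.

Let $[\,\cdot\,]_k$ denote a truncated SVD. The truncated SVD and truncated RSVD of $A$ are
$$
X_0=[A]_k,\qquad X_1=B\,[B^+AG^+]_k\,G .
$$
They satisfy $\|A-X_0\|=\sigma_{k+1}$ and $\|B^+(A-X_1)G^+\|=\rho_{k+1}$.

The function $\Lambda(t)$ is the Grötzsch ring modulus at $1/t$. It increases from $0$ to $\infty$ on $(1,\infty)$, and [3, Ch. 5]
$$
\log t<\Lambda(t)<\log 4t,\qquad \lim_{t\to\infty}\bigl(\Lambda(t)-\log4t\bigr)=0,\qquad \Lambda\Bigl(\frac{1+t}{2\sqrt t}\Bigr)=\frac{\Lambda(t)}2. \tag{2.1}
$$
Given $\kappa>1$ and an integer $r\ge1$, define $\lambda_r=\lambda_r(\kappa)>1$ by
$$
\Lambda(\lambda_r)=\frac{\Lambda(\kappa)}{2r}. \tag{2.2}
$$
By (2.1), $\frac14\kappa^{1/(2r)}<\lambda_r<(4\kappa)^{1/(2r)}$.

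The next lemma is classical [1]. We include a derivation because we need the signs of the coefficients and the positions of the extrema.

**Lemma 2.1 (Zolotarev).** *There are $w_j,s_j>0$ and nodes $1=x_0<x_1<\dots<x_{2r}=\kappa^2$, with $x_ix_{2r-i}=\kappa^2$, such that*
$$
f(x)=\sum_{j=1}^r\frac{w_j}{x+s_j}\qquad\text{satisfies}\qquad 1\le\sqrt x\,f(x)\le\lambda_r\quad\text{on }[1,\kappa^2].
$$
*The value $1$ is attained at the even nodes $x_0,x_2,\dots,x_{2r}$. The value $\lambda_r$ is attained at the odd nodes $x_1,x_3,\dots,x_{2r-1}$.*

*Proof.* Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions with complementary modulus $1/\kappa$ and quarter periods $K,K'$. A tilde refers to the complementary modulus $1/\lambda_r$. By (2.2), $\omega:=\widetilde K'/K'=2r\widetilde K/K$. With $a_j=(2j-1)K/(2r)$, we have
$$
\sum_{j=1}^r\bigl(\operatorname{dn}(u+a_j)+\operatorname{dn}(u-a_j)\bigr)=\omega\,\widetilde{\operatorname{dn}}\bigl(\omega(u-a_1)\bigr). \tag{2.3}
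$$
Indeed, both sides have period $K/r$ and change sign under $u\mapsto u+2\mathrm iK'$. Modulo these shifts, each has a single pole, which is simple, lies at $a_1+\mathrm iK'$, and has residue $-\mathrm i$. The difference is an entire elliptic function that changes sign, so it vanishes.

The substitution $x=1/\operatorname{dn}^2u$ maps $[0,K]$ increasingly onto $[1,\kappa^2]$. The addition theorem gives
$$
\operatorname{dn}(u+a)+\operatorname{dn}(u-a)=\frac{2\sqrt x\,\operatorname{dn}a}{x\operatorname{cn}^2a+\operatorname{sn}^2a}.
$$
Choose
$$
s_j=\frac{\operatorname{sn}^2a_j}{\operatorname{cn}^2a_j},\qquad w_j=\frac{2\lambda_r}{\omega}\,\frac{\operatorname{dn}a_j}{\operatorname{cn}^2a_j},\qquad x_i=\frac1{\operatorname{dn}^2(iK/(2r))}. \tag{2.4}
$$
Then (2.3) reads $\sqrt x\,f(x)=\lambda_r\widetilde{\operatorname{dn}}(\omega(u-a_1))$, which lies in $[1,\lambda_r]$. At $x_i$ the argument is $(i-1)\widetilde K$, which gives the stated extrema. The symmetry of the nodes follows from $\operatorname{dn}u\,\operatorname{dn}(K-u)=1/\kappa$. ∎

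## 3. A restricted SVD based two-norm approximation and its properties

### 3.1. A restricted SVD based two-norm approximation

**Definition 3.1.** For a given triplet and target rank $k$, a matrix $X$ has *loss at most $\lambda$* if (1.1) holds. For $\kappa,\lambda>1$, let $N(k,\kappa,\lambda)$ be the least $N$ with the following property. Every triplet, of any size, with $\min(\kappa(B),\kappa(G))\le\kappa$ admits a matrix of rank at most $N$ and loss at most $\lambda$.

The problem is unchanged by passing to $(A^T,G^T,B^T)$. In upper bounds we may therefore assume that $G$ is the better conditioned weight. Put
$$
H=\|G^+\|^2\,G^TG,\qquad \mathcal V=\operatorname{Range}(X_0^T)+\operatorname{Range}(X_1^T).
$$
The spectrum of $H$ lies in $[1,\kappa(G)^2]$, and $\dim\mathcal V\le2k$. Let the columns of $Q$ be an orthonormal basis of $\mathcal V$.

We look for $X=A(I-T)$ with $Q^TT=0$. This condition gives $A-X=(A-X_0)T=(A-X_1)T$. Moreover, $G^+G=I$ and $\|GTG^+\|=\|H^{1/2}TH^{-1/2}\|$. Hence every unitarily invariant norm $\|\cdot\|_{\rm ui}$ satisfies
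$$
\begin{aligned}
\|A-X\|_{\rm ui}&\le\|T\|\;\|A-X_0\|_{\rm ui},\\
\|B^+(A-X)G^+\|_{\rm ui}&\le\|H^{1/2}TH^{-1/2}\|\;\|B^+(A-X_1)G^+\|_{\rm ui}.
\end{aligned} \tag{3.1}
$$
The task is to keep both norms of $T$ small while $I-T$ has low rank. Algorithm 1 does this with a matrix $T$ that in general is not a projector.

> **Algorithm 1: Two-norm approximation**
>
> **Input:** a triplet $(A,B,G)$, a number $\kappa>1$ with $\kappa(G)\le\kappa$, and integers $k,r\ge1$
>
> **Output:** a matrix $X$ of rank at most $2kr$
>
> 1. Compute the rank-$k$ SVD and RSVD, and form $Q$ and $H$.
> 2. Compute $w_j$ and $s_j$ from (2.4).
> 3. Solve $(H+s_jI)Y_j=Q$ for $j=1,\dots,r$.
> 4. Return $X=\sum_{j=1}^r w_j\,(AY_j)\,(Q^TY_j)^{-1}\,\bigl(f(H)^{-1}Y_j\bigr)^T$.

Once the SVD of $G$ is known, lines 3 and 4 take $O((m+n)nkr)$ operations. Before analyzing the algorithm, we record what happens for the truncated RSVD itself and for matrix pairs.

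**Proposition 3.2.**

*(i) The truncated RSVD has loss at most $\kappa(B)\kappa(G)$, and this bound cannot be lowered in general.*

*(ii) If $B=I$ or $G=I$, some matrix of rank at most $2k$ has loss at most $1$.*

*(iii) No rank below $2k$ guarantees a finite loss, even if $G=I$.*

*Proof.* (i) We have $\|A-X_1\|\le\|B\|\,\|G\|\,\rho_{k+1}$ and $\rho_{k+1}\le\|B^+\|\,\|G^+\|\,\sigma_{k+1}$. For sharpness, take $k=1$, $A=\operatorname{diag}(t,1)$, $B=\operatorname{diag}(b,1)$ and $G=\operatorname{diag}(g,1)$, with $b,g\ge1$ and $1<t<bg$. Then $\|A-X_1\|=t$ and $\sigma_2=1$.

(ii) We may assume $G=I$. Take $T=I-QQ^T$ in (3.1).

(iii) Given $\lambda\ge1$, choose $\tau>2\lambda$ and let $A=\operatorname{diag}(\tau I_k,I_k)$, $B=\operatorname{diag}(\tau I_k,\tau^{-1}I_k)$ and $G=I$. Then $\sigma_{k+1}=\rho_{k+1}=1$. Suppose $X=A(I-T)$ satisfies (1.1). Each of the two block rows of $T$ has norm at most $\lambda/\tau$. Thus $\|T\|<1$, and $X$ has rank $2k$. ∎

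### 3.2. Error analysis

**Theorem 3.3.** *The output $X$ of Algorithm 1 has rank at most $2kr$. In every unitarily invariant norm,*
$$
\|A-X\|_{\rm ui}\le\lambda_r\|A-X_0\|_{\rm ui},\qquad
\|B^+(A-X)G^+\|_{\rm ui}\le\lambda_r\|B^+(A-X_1)G^+\|_{\rm ui}.
$$
*In particular, $X$ has loss at most $\lambda_r$.*

*Proof.* Each of the $r$ terms in line 4 has rank at most $2k$. If $Q$ is square, then $X=A$. Otherwise, complete $Q$ to an orthogonal matrix $[Q\ \ J]$ and put $H_c=J^THJ$. The spectrum of $H_c$ also lies in $[1,\kappa^2]$.

The ranges of $(H+s_jI)^{-1/2}Q$ and $(H+s_jI)^{1/2}J$ are orthogonal complements, so their orthogonal projectors sum to $I$. Multiplying this identity on both sides by $(H+s_jI)^{-1/2}$ gives
$$
Y_j(Q^TY_j)^{-1}Y_j^T=(H+s_jI)^{-1}-J(H_c+s_jI)^{-1}J^T .
$$
Summing with the weights $w_j$, we find
$$
X=A(I-T),\qquad T=J\,f(H_c)\,J^Tf(H)^{-1}.
$$
In particular, $Q^TT=0$.

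Set $\phi(x)=\sqrt x\,f(x)$ and $O=H^{1/2}JH_c^{-1/2}$. Then $O^TO=I$, and
$$
T=J\,\phi(H_c)\,O^T\phi(H)^{-1},\qquad H^{1/2}TH^{-1/2}=O\,\phi(H_c)\,J^T\phi(H)^{-1}.
$$
Lemma 2.1 gives $\|\phi(H_c)\|\le\lambda_r$ and $\|\phi(H)^{-1}\|\le1$. Both matrices therefore have norm at most $\lambda_r$, and (3.1) applies. ∎

This proof suggests an extremal configuration, in which the eigenvalues of $H$ lie at the minima of $\phi$ and those of $H_c$ at the maxima. The next lemma will show that no other method does better there. Its proof is an elementary instance of the interpolation principle in [11].

**Lemma 3.4.** *Let $H_e$ and $H_o$ be symmetric matrices whose eigenvalues are even nodes and odd nodes, respectively. Let $\lambda>0$, and let $E$ and $J$ be matrices of compatible sizes.*

*(a) If $E^TE\preceq\lambda^2I$ and $E^TH_oE\preceq\lambda^2H_e$, then $\|H_o^{1/4}EH_e^{-1/4}\|\le\lambda/\sqrt{\lambda_r}$.*

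*(b) If $J^TJ\preceq I$ and $J^TH_eJ\preceq H_o$, then $\|H_e^{1/4}JH_o^{-1/4}\|\le1/\sqrt{\lambda_r}$.*

*Proof.* For positive definite $H_1$ and $H_2$,
$$
Y^TH_2Y\preceq H_1\iff\|H_2^{1/2}YH_1^{-1/2}\|\le1\iff YH_1^{-1}Y^T\preceq H_2^{-1}. \tag{3.2}
$$
By Lemma 2.1, $f(H_e)=H_e^{-1/2}$ and $f(H_o)=\lambda_rH_o^{-1/2}$.

(a) By scaling, assume $\lambda=1$. Applying (3.2) to both hypotheses and adding gives
$$
E(I+s_jH_e^{-1})E^T\preceq I+s_jH_o^{-1}.
$$
A second application yields $E^TH_o(H_o+s_jI)^{-1}E\preceq H_e(H_e+s_jI)^{-1}$. Summing with the weights $w_j$, we obtain $\lambda_rE^TH_o^{1/2}E\preceq H_e^{1/2}$, which is the claim.

(b) The hypotheses give $J^T(H_e+s_jI)J\preceq H_o+s_jI$. By (3.2), $J(H_o+s_jI)^{-1}J^T\preceq(H_e+s_jI)^{-1}$. The weighted sum is $\lambda_rJH_o^{-1/2}J^T\preceq H_e^{-1/2}$, which is the claim. ∎

**Theorem 3.5.** *Let $0<\lambda<\lambda_r(\kappa)$. There are nonsingular matrices $A,B,G$ of order $2k(r+1)$, with $\kappa(G)=\kappa$, such that every matrix of loss at most $\lambda$ is nonsingular.*

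*Proof.* Let $D=\operatorname{diag}(x_0,x_2,\dots,x_{2r})$. Since the nodes interlace, the residues in
$$
\frac{\prod_{i\text{ odd}}(x-x_i)}{\prod_{i\text{ even}}(x-x_i)}=\sum_{j=0}^r\frac{v_j^2}{x-x_{2j}}
$$
are positive. They sum to $1$, so they define a unit vector $v\in\mathbb R^{r+1}$. For odd $i$, the vector $y=(x_iI-D)^{-1}v$ satisfies $v^Ty=0$ and $Dy=x_iy-v$. Hence the compression of $D$ to $v^\perp$ has the $r$ odd nodes as its eigenvalues.

Put $H_e=D\otimes I_{2k}$ and $Q=v\otimes I_{2k}=[Q_0\ \ Q_1]$, where $Q_0$ and $Q_1$ have $k$ columns each. Let $[Q\ \ J]$ be orthogonal. All eigenvalues of $H_o=J^TH_eJ$ are then odd nodes. For $\tau>0$, define
$$
A=(I+\tau Q_0Q_0^T)^{1/2},\qquad B=A\,(H_e+\tau Q_1Q_1^T)^{-1/2},\qquad G=H_e^{1/2}.
$$
We have $\kappa(G)=\kappa$. The Gram matrices of $A$ and $B^{-1}AG^{-1}$ are each the identity plus a positive semidefinite matrix of rank $k$. Thus $\sigma_{k+1}=\rho_{k+1}=1$.

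Suppose that for every $\tau$ there is a singular $X_\tau$ of loss at most $\lambda$. Then $T_\tau=I-A^{-1}X_\tau$ has the eigenvalue $1$, and (1.1) becomes
$$
T_\tau^T(I+\tau Q_0Q_0^T)T_\tau\preceq\lambda^2I,\qquad T_\tau^T(H_e+\tau Q_1Q_1^T)T_\tau\preceq\lambda^2H_e .
$$
The matrices $T_\tau$ are bounded, so they have a limit point $T$ as $\tau\to\infty$. This matrix has the eigenvalue $1$ and satisfies
$$
Q^TT=0,\qquad T^TT\preceq\lambda^2I,\qquad T^TH_eT\preceq\lambda^2H_e.
$$
Consequently $T=JE$, where $E$ and $J$ satisfy the hypotheses of Lemma 3.4. Multiplying its two bounds gives
$$
\|H_e^{1/4}TH_e^{-1/4}\|\le\lambda/\lambda_r<1.
$$
This contradicts the eigenvalue $1$. Hence some $\tau$ gives the required triplet. ∎

Thus Algorithm 1 has the best possible worst-case loss, even among methods that may use rank $2kr+2k-1$.

**Corollary 3.6.** *Formula (1.2) holds for all $k\ge1$ and $\kappa,\lambda>1$. As $\kappa\to\infty$ and $\varepsilon\to0$,*
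$$
N(k,\kappa,1+\varepsilon)\sim\frac{2k}{\pi^2}\,\log(4\kappa)\,\log\frac8\varepsilon .
$$

*Proof.* By (2.2), $r=\lceil\Lambda(\kappa)/(2\Lambda(\lambda))\rceil$ is the least positive integer with $\lambda_r\le\lambda$. Theorem 3.3 gives $N\le2kr$. The reverse inequality follows from Proposition 3.2(iii) if $r=1$, and from Theorem 3.5, applied with $r-1$, if $r\ge2$.

The definition of $\Lambda$ gives $\Lambda(\lambda)\Lambda(\lambda')=\pi^2/4$ for $\lambda'=\lambda/\sqrt{\lambda^2-1}$. For $\lambda=1+\varepsilon$, (2.1) gives $\Lambda(\lambda')=\frac12\log(8/\varepsilon)+o(1)$. This proves the asymptotic formula. ∎

In Theorem 3.5, the matrix $B$ may be much worse conditioned than $G$, and the norm is spectral. Neither feature is responsible for the growth in $\kappa$.

**Proposition 3.7.** *There are nonsingular matrices $A,B,G$ of order $2kr$, with $\kappa(B)\le\kappa$ and $\kappa(G)\le\kappa$, that have the following properties.*

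*(i) Every matrix of loss at most $\lambda$, where $0<\lambda<\lambda_r$, is nonsingular.*

*(ii) Every $X$ of rank at most $kr$ satisfies*
$$
\max\left(\frac{\|A-X\|_F}{\|A-X_0\|_F},\ \frac{\|B^{-1}(A-X)G^{-1}\|_F}{\|B^{-1}(A-X_1)G^{-1}\|_F}\right)\ge\frac{\lambda_r}2>\frac{\kappa^{1/(2r)}}8 .
$$

*Proof.* Let $D_e=\operatorname{diag}(x_0,x_2,\dots,x_{2r-2})$. By interlacing, there is a real vector $u$ with
$$
\prod_{j=0}^{r-1}\frac{x-x_{2j+1}}{x-x_{2j}}=1-\sum_{j=0}^{r-1}\frac{u_j^2}{x-x_{2j}}=\frac{\det(xI-D_e-uu^T)}{\det(xI-D_e)}.
$$
So $D_o=D_e+uu^T$ has the odd nodes as its eigenvalues. The matrix $F=D_o^{1/2}D_e^{-1/2}$ has one singular value above $1$, and the others equal $1$. Put
$$
H_e=\operatorname{diag}(D_e,\kappa^2D_e^{-1})\otimes I_k,\qquad H_o=\operatorname{diag}(D_o,\kappa^2D_o^{-1})\otimes I_k.
$$
By the symmetry of the nodes, these matrices are as in Lemma 3.4. Take
$$
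A=\operatorname{diag}(I_r,F)\otimes I_k,\qquad B=H_o^{-1/2},\qquad G=H_e^{1/2}.
$$
Then $B^{-1}AG^{-1}=\operatorname{diag}(F,I_r)\otimes I_k$. Hence $\sigma_i=\rho_i=1$ for $k<i\le n=2kr$. In particular, $\|A^{-1}\|\le1$ and $\|GA^{-1}B\|\le1$, so Lemma 3.4(b) applies to $J=A^{-1}$. For any $X$, write
$$
E=A-X,\qquad Y=H_e^{1/4}JEH_e^{-1/4}=H_e^{1/4}(I-A^{-1}X)H_e^{-1/4}.
$$

(i) Lemma 3.4 gives $\|Y\|\le\lambda/\lambda_r<1$, so $X$ is nonsingular.

(ii) The matrix $Y$ acts as the identity on a subspace of dimension at least $n/2$. Thus $\|Y\|_F^2\ge n/2$. Since $f(x)$ decreases and $xf(x)$ increases, every even node $x$ and odd node $y$ satisfy
$$
\lambda_r\sqrt{y/x}=\frac{yf(y)}{xf(x)}\le\max(1,y/x)\le1+y/x.
$$
Apply this entrywise to $E$ in eigenbases of $H_o$ and $H_e$. Together with Lemma 3.4(b), it gives
$$
\frac n2\le\frac{\|H_o^{1/4}EH_e^{-1/4}\|_F^2}{\lambda_r}\le\frac{\|E\|_F^2+\|B^{-1}EG^{-1}\|_F^2}{\lambda_r^2}.
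$$
Both denominators in (ii) equal $\sqrt{n-k}$, and the claim follows. ∎

By (i), bounding both condition numbers by $\kappa$ lowers the rank in (1.2) by at most $2k$. By (ii), a constant loss requires rank of order $k\log\kappa$ in the Frobenius norm as well.

### 3.3. Interpolative and CUR decompositions

We now require $X$ to be built from actual columns, or from actual columns and rows, of $A$. We consider positive diagonal weights, such as the cost matrix used in [14].

We need the following subset selection result [4, 9]. Let $Q\in\mathbb R^{n\times p}$ have orthonormal columns, and let $p<c\le n$. Then there is a matrix $P$, consisting of at most $c$ columns of the identity, such that $Q^TP$ has rank $p$ and
$$
\|(Q^TP)^+\|\le\frac{1+\sqrt{n/c}}{1-\sqrt{p/c}}. \tag{3.3}
$$

**Lemma 3.8.** *Let $D$ be positive diagonal of order $n$, let $c\ge1$ be an integer, and let $\mathcal U\subset\mathbb R^n$ be a subspace of dimension at most $c/4$. There is a matrix $\mathbb P$ with at most $c$ nonzero rows such that*
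$$
\operatorname{Range}(I-\mathbb P)\perp\mathcal U,\qquad \|D(I-\mathbb P)D^{-1}\|\le4\sqrt{n/c}.
$$

*Proof.* If $c\ge n$, take $\mathbb P=I$. If $c<n$ and $\mathcal U=\{0\}$, take $\mathbb P=0$. Otherwise, apply (3.3) to an orthonormal basis $Q$ of $D^{-1}\mathcal U$. The projector $\mathbb P'=P(Q^TP)^+Q^T$ satisfies $Q^T(I-\mathbb P')=0$. It is neither $0$ nor $I$, so $\|I-\mathbb P'\|=\|\mathbb P'\|$ by [15]. By (3.3), this norm is at most $4\sqrt{n/c}$. Take $\mathbb P=D^{-1}\mathbb P'D$. ∎

**Theorem 3.9.**

*(i) Let $G$ be positive diagonal, and let $r\ge1$ and $1\le c\le n$ be integers. Some ID $C\widetilde M$ with at most $c+8kr$ columns has loss at most*
$$
4\,\kappa(G)^{1/(2r)}\sqrt{n/c}.
$$

*(ii) Let $B$ and $G$ be positive diagonal, let $\kappa=\min(\kappa(B),\kappa(G))$, and let $c\ge8k$ be even. Some approximation $CMR$ with at most $c$ rows and $c$ columns has loss at most*
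$$
7\sqrt{\kappa\,\max(m,n)/c}.
$$

*(iii) Let $n$ be even, $k\le c\le n/4$, and $\kappa\ge1$. There is an $n\times n$ triplet, with positive diagonal weights and $\kappa(B)=\kappa(G)=\kappa$, for which a rank-one matrix has loss at most $1$. Yet if an approximation $CMR$ with at most $c$ rows and $c$ columns has loss at most $\lambda$, then*
$$
\lambda\ge\tfrac14\sqrt{\kappa n/c}.
$$

*Proof.* (i) Partition the column indices into at most $r$ groups so that each corresponding block $G_j$ of $G$ has $\kappa(G_j)\le\kappa(G)^{1/r}$. Let group $j$ have size $n_j$. Apply Lemma 3.8 to the restriction of $\mathcal V$ to these coordinates, with $D=G_j^{1/2}$ and the budget $c_j=\max(8k,\lceil cn_j/n\rceil)$. Note that $\sum_jc_j\le c+8kr$ and $n_j/c_j\le n/c$.

Let $\mathbb P$ be the direct sum of the resulting matrices, and let $T=I-\mathbb P$. The range of $T$ is orthogonal to $\mathcal V$. Each block of $T$ and of $GTG^{-1}$ has norm at most $4\kappa(G_j)^{1/2}\sqrt{n/c}$. By (3.1), $A\mathbb P$ is the required ID.

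(ii) First let $G=I$. Apply Lemma 3.8 in $\mathbb R^m$, with the budget $c/2$, to $(D,\mathcal U)=(I,\operatorname{Range}X_0)$ and to $(B,\operatorname{Range}X_1)$. Transposing the results gives matrices $\mathbb S_0,\mathbb S_1$, each with at most $c/2$ nonzero columns, such that
$$
(I-\mathbb S_i)X_i=0,\qquad \|I-\mathbb S_0\|\le4\sqrt{2m/c},\qquad \|B^{-1}(I-\mathbb S_1)B\|\le4\sqrt{2m/c}.
$$
Let $R$ consist of the rows of $A$ indexed by these columns, and put $\Pi=R^+R$. Since $\mathbb S_iA(I-\Pi)=0$,
$$
A(I-\Pi)=(I-\mathbb S_i)(A-X_i)(I-\Pi),\qquad i=0,1. \tag{3.4}
$$
Next obtain $\mathbb P$ from Lemma 3.8 with $(D,\mathcal U)=(I,\mathcal V)$ and the budget $c$. The matrix $X=A\mathbb P\Pi$ has the form $CMR$, and
$$
A-X=A(I-\Pi)+A(I-\mathbb P)\Pi.
$$
The two terms have orthogonal row spaces, also after left multiplication by $B^{-1}$. Bound the first by (3.4) and the second by (3.1). The loss is at most $4\sqrt{(2m+n)/c}\le7\sqrt{\max(m,n)/c}$.

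In the general case, we may assume $\kappa=\kappa(G)$. Apply the construction to $(AG^{-1/2},B,I)$ to obtain $\widetilde X$. The two optimal errors of this triplet are at most $\|G^{-1/2}\|\sigma_{k+1}$ and $\|G^{1/2}\|\rho_{k+1}$. Passing to $X=\widetilde XG^{1/2}$ therefore multiplies the loss by at most $\sqrt\kappa$. Since $G$ is diagonal, $X$ is a CUR approximation of $A$ with the same indices.

(iii) Put $\nu=n/2$, $\gamma=c/\nu\le1/2$ and $\mathbf e=\nu^{-1/2}(1,\dots,1)^T\in\mathbb R^\nu$. With $\delta=(\kappa\gamma(1-\gamma))^{-1/2}$, take
$$
A=\begin{bmatrix}\delta\,\mathbf e\mathbf e^T&I\\ I&0\end{bmatrix},\qquad B=G=\begin{bmatrix}\kappa^{-1/2}I&0\\0&\kappa^{1/2}I\end{bmatrix}.
$$
Both $A$ and $B^{-1}AG^{-1}$ are rank-one perturbations of the same orthogonal matrix, so $\sigma_{k+1}=\rho_{k+1}=1$. The rank-one matrix $\operatorname{diag}(\delta\,\mathbf e\mathbf e^T,0)$ has error $1$ in both norms.

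Any approximation $CMR$ as in the statement equals $A\Theta A$, where $\Theta$ has at most $c$ nonzero rows and at most $c$ nonzero columns. Partition $\Theta$ and $E=A-A\Theta A$ like $A$, and set $\theta=\mathbf e^T\Theta_{11}\mathbf e$. Then
$$
E_{22}=-\Theta_{11},\qquad E_{11}=\delta(1-\delta\theta)\,\mathbf e\mathbf e^T-\delta\,\mathbf e\mathbf e^T\Theta_{12}-\delta\,\Theta_{21}\mathbf e\mathbf e^T-\Theta_{22}.
$$
The ordinary error bound gives $\|\Theta_{11}\|\le\lambda$. The sparsity of $\Theta$ then gives $|\theta|\le\gamma\lambda$.

Choose $\nu-c$ zero rows of $[\Theta_{21}\ \ \Theta_{22}]$. Let $x$ be the unit vector with equal positive entries on these indices and zeros elsewhere. Define $y$ in the same way from $\nu-c$ columns that vanish in both $\Theta_{12}$ and $\Theta_{22}$. Then $x^T\mathbf e=\mathbf e^Ty=\sqrt{1-\gamma}$. The leading block of $B^{-1}EG^{-1}$ is $\kappa E_{11}$, so
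$$
\lambda\ge\kappa\,x^TE_{11}y=\kappa(1-\gamma)\delta(1-\delta\theta)\ge\kappa(1-\gamma)\delta-\lambda .
$$
Hence $\lambda\ge\frac12\sqrt{\kappa(1-\gamma)/\gamma}\ge\frac14\sqrt{\kappa n/c}$. ∎

A factor of order $\sqrt{n/c}$ is already unavoidable with $c$ columns in the spectral norm alone [9]. By (i), an ID meets the second norm at the price of $O(k+k\log\kappa(G))$ further columns. The row version follows by transposition. For CUR, the factor $\sqrt\kappa$ remains even when a quarter of all rows and columns are used. The lower bound allows arbitrary indices and an arbitrary middle matrix, so it applies in particular to the RSVD-CUR decomposition of [14].

## 4. Examples

**Example 4.1 (Size of the constants).** By (2.1) and (2.2),
$$
\lambda_1=\frac{1+\kappa}{2\sqrt\kappa},\qquad \lambda_{2r}=\frac{1+\lambda_r}{2\sqrt{\lambda_r}}.
$$
The table lists the resulting optimal worst-case losses, rounded upward.

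| $\kappa$ | rank $2k$ | rank $4k$ | rank $8k$ | rank $16k$ |
|---|---|---|---|---|
| $57.75$ | $3.87$ | $1.24$ | $1.006$ | $1.00001$ |
| $10^4$ | $50.01$ | $3.61$ | $1.22$ | $1.005$ |
| $10^8$ | $5001$ | $35.4$ | $3.06$ | $1.17$ |

In the first experiment of [14], $B$ is a Cholesky factor of a compound symmetry covariance matrix with eigenvalues $3$ and $10003$. Thus $\kappa(B)<57.75$. The first row applies to this $B$ for every $A$ and every $G$.

**Example 4.2 (Two noise models).** Let $(B_0,G_0)$ and $(B_1,G_1)$ be pairs of nonsingular weights, for instance two estimates of the noise factors. Apply Theorem 3.3 to $(B_0^{-1}AG_0^{-1},\,B_0^{-1}B_1,\,G_1G_0^{-1})$, or to the transposed triplet. This gives one matrix of rank at most $2kr$ that is within a factor $\lambda_r(\kappa)$ of the truncated RSVD of each model, provided that
$$
\min\bigl(\kappa(B_0^{-1}B_1),\,\kappa(G_1G_0^{-1})\bigr)\le\kappa.
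$$
Adding the two squared Frobenius bounds shows that the same matrix is within a factor $\lambda_r$ of the best rank-$k$ approximation in the norm
$$
\bigl(\|B_0^{-1}EG_0^{-1}\|_F^2+\|B_1^{-1}EG_1^{-1}\|_F^2\bigr)^{1/2}.
$$
Tensor product discretizations of the bivariate $H^1$ norm studied in [2] have this form.

## 5. Conclusions

We have determined the exact worst-case rank needed to match the truncated SVD and the truncated RSVD at the same time. Zolotarev's function supplies both an optimal algorithm, through its poles, and the extremal triplets, through its points of equioscillation. One weight only doubles the rank, whereas two weights add a factor logarithmic in the smaller condition number. For diagonal weights, an ID has the same logarithmic cost, while a CUR decomposition loses a factor $\sqrt\kappa$ that oversampling does not remove. The exact constants for CUR and for the Frobenius norm remain open, as does the case of three or more noise models.
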